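\documentclass[10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,latexsym}
\newtheorem{prp}{Proposition}
\newtheorem{thm}[prp]{Theorem}
\newtheorem{lem}[prp]{Lemma}
\newenvironment{pf}{\noindent{\it Proof. }}{\hfill$\Box$\smallbreak}
\newenvironment{pf*}[1]{\smallbreak\noindent{\it #1}}{\hfill$\Box$\smallbreak}
\newcounter{remark}
\newenvironment{rmk}{\addtocounter{remark}{1}\smallbreak\noindent
  {\em Remark \theremark.}}{\smallbreak}
\newcommand{\realR}{\mathbb{R}}
\newcommand{\averageE}{\mathbb{E}}

\begin{document}
\title{The Exact Value of Minimax Adaptive Control\\ for Fully Actuated Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The minimax adaptive control game for $x_{t+1}=Ax_t+u_t+w_t$ is studied for deterministic policies, when nothing is known about the $n\times n$ matrix $A$ except that $\|A\|\le\alpha$. For attenuation levels $\gamma$ above an explicit bound, the value of the game is found exactly in every dimension, together with an optimal policy. The value is a ratio of Chebyshev polynomials, generated by $n$ steps of a scalar Riccati recursion. For $\alpha=1$, the formula holds when $\gamma\ge(2/\pi+o(1))n$, and the value is infinite when $\gamma<2n/\pi$. For $\alpha>1$, it holds down to a polynomial factor in $n$ from the optimal gain. For $\alpha<1$, it holds above a bound independent of $n$. An input penalty can be included when $\gamma$ is large enough. For scaled orthogonal $A$ and unknown input sign, the same asymptotics are obtained for the optimal gain.
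\end{abstract}

\section{The Problem}

We consider adaptive control as a game against an opponent who picks both the plant and the disturbance, in the tradition of \cite{cusumano,didinsky,rantzer21}:

\smallskip

\textbf{Problem:}
\emph{Given $\alpha,\gamma>0$ and a dimension $n$, find
\begin{align}
  J^*(x_0):=\inf_\mu\sup_{A,B,w,N}\Bigg[\sum_{t=0}^N|x_t|^2-\gamma^2\sum_{t=0}^{N-1}|w_t|^2\Bigg]
  \label{eqn:J}
\end{align}
where $\|A\|\le\alpha$, $B=I$, and $x_t,u_t\in\realR^n$ obey
\begin{align*}
  x_{t+1}&=Ax_t+Bu_t+w_t,&u_t&=\mu_t(x_0,\ldots,x_t)
\end{align*}
for a deterministic policy $\mu$.}

\smallskip

The \emph{signed problem} is the variant with $AA^\top=\alpha^2I$ and $B=\pm I$. In both problems, the \emph{optimal gain} $\gamma_*$ is the infimum of all $\gamma$ for which $J^*$ is finite everywhere.

To our knowledge, exact values of such games have so far been established only when the unknown is a scalar or a sign. Vinnicombe \cite{vinnicombe} achieved the gain $\alpha+\sqrt{1+\alpha^2}$ for $n=1$, and other first order bounds are in \cite{megretski}. A state matrix of unknown sign is treated in \cite{rantzer20}. Ho \cite{ho26} solved the scalar game with a peak criterion and left higher dimensions open. For known $A$ and one input, \cite{rantzer26} solves a Bellman inequality. When all of $A$ is unknown, there are lower bounds exponential in $n$ \cite{chenhazan} and upper bounds of the form $(\alpha n)^{O(n)}$ for $\alpha\ge1$ \cite{cghm}. The latter also allow for unknown $B$.

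Our starting point is Rantzer's paper \cite{rantzer25}. It poses the signed problem, with randomized policies, and states that the scalar gain and value remain valid for all $n$. That statement fails in general for $n\ge2$, as shown in the Appendix. The question raised there, of an exact solution with a completely unknown state matrix, is therefore open. The main result below gives one for \eqref{eqn:J}.

\section{Notation}

The Euclidean norm is $|\cdot|$ and the inner product is $\langle\cdot,\cdot\rangle$. For a matrix $X$, we write $\|X\|$ for the spectral norm, $\|X\|_F$ for the Frobenius norm, $X^+$ for the pseudoinverse and $\sigma_1(X)\ge\sigma_2(X)\ge\ldots$ for the singular values. A matrix without columns has norm zero. The Chebyshev polynomials of the second kind are given by $U_{-1}=0$, $U_0=1$ and $U_{k+1}(\chi)=2\chi U_k(\chi)-U_{k-1}(\chi)$.

\section{The Solution}

Define
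\begin{align}
  p_0:=1,\qquad p_{k+1}:=1+\frac{\alpha^2}{p_k^{-1}-\gamma^{-2}}.
  \label{eqn:p}
\end{align}
Let $g_k$ be the norm of the $(k+1)\times(k+1)$ lower triangular matrix with entries $\alpha^{i-j}$, $i\ge j$.

\begin{thm}[Exact value]\label{thm:main}
\emph{The value of \eqref{eqn:J} is infinite if $\gamma<g_n$, and at least $p_n|x_0|^2$ if $\gamma\ge g_n$. With $\chi:=(1+\alpha^2-\gamma^{-2})/(2\alpha)$, the equality
\begin{align}
  J^*(x_0)=p_n|x_0|^2=\frac{U_n(\chi)}{U_n(\chi)-\alpha U_{n-1}(\chi)}|x_0|^2
  \label{eqn:main}
\end{align}
holds in each of the following cases:
\begin{itemize}
\item[(a)] $\gamma\ge\frac{\rho}{\rho-\alpha}\sum_{k=0}^n\rho^{2k}$ for some $\rho>\alpha$. When $\alpha<1$, this includes all $\gamma\ge2/(1-\alpha)^2$.
\item[(b)] $\alpha=1$ and $\gamma\ge\lambda n$, where $\lambda>2/\pi$ and $n\ge n_0(\lambda)$.
\item[(c)] $\alpha>1$, $n\ge2$ and $\gamma\ge n^c\alpha^n$, where $c$ depends only on $\alpha$.
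\end{itemize}
Optimal policies are given in Sections~\ref{sec:upper} and~\ref{sec:hedge}. The same holds if $A$ is restricted by $AA^\top=\alpha^2I$.}
\end{thm}

\begin{rmk}
The number $p_n$ is the worst-case cost of running a scalar system with pole $\alpha$ in open loop for $n$ steps. Hence the opponent can make $n$ inputs useless, however they are chosen, and gains nothing further by planting misleading data.
\end{rmk}

The next result shows that cases (b) and (c) come close to the limit of feasibility.

\begin{thm}[Optimal gain]\label{thm:gain}
\emph{For both \eqref{eqn:J} and the signed problem, with $\alpha$ fixed,
\begin{align*}
  &\lim_{n\to\infty}\gamma_*=1/(1-\alpha)&&\text{if }\alpha<1,\\
  &\lim_{n\to\infty}\gamma_*/n=2/\pi&&\text{if }\alpha=1,\\
  &\alpha^n\le\gamma_*\le n^{c(\alpha)}\alpha^n&&\text{if }\alpha>1,\ n\ge2.
\end{align*}
If $\alpha=1$ and $\gamma=\lambda n$ with fixed $\lambda>2/\pi$, then in both problems $J^*(x_0)/(n|x_0|^2)\to\lambda\tan(1/\lambda)$ for $x_0\ne0$.}
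\end{thm}

\begin{thm}[Input penalty]\label{thm:input}
\emph{Add $R\sum_{t<N}|u_t|^2$ to the cost in \eqref{eqn:J}, where $R>0$. For all $\gamma$ above a bound depending on $(n,\alpha,R)$, the value is $p_n|x_0|^2$, where \eqref{eqn:p} is now started at the positive solution $p_0$ of}
\begin{align*}
  p_0=1+\alpha^2\big/\big(p_0^{-1}+R^{-1}-\gamma^{-2}\big).
\end{align*}
\end{thm}

\section{Value Iteration}
\label{sec:scalar}

The recursion \eqref{eqn:p} is value iteration for maximizing $\sum_{t=0}^k\zeta_t^2-\gamma^2\sum_{t=1}^k\omega_t^2$ subject to $\zeta_t=\alpha\zeta_{t-1}+\omega_t$. By the finite horizon bounded real lemma \cite{basar}, $\gamma>g_k$ if and only if $p_0,\ldots,p_k<\gamma^2$. In that range, $p_k$ increases with $k$ and decreases with $\gamma$. The numbers $g_k$ increase strictly, so for $\gamma=g_n$ we have $p_{n-1}<p_n=\gamma^2$.

Write $U_k=U_k(\chi)$ and $W_k:=U_k-\alpha U_{k-1}$. The definition of $\chi$ gives
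\begin{align}
  W_k=\alpha W_{k+1}+U_k/\gamma^2.
  \label{eqn:W}
\end{align}
For $\gamma\ge g_n$, induction now shows that $p_k=U_k/W_k$ with $U_k,W_k>0$ for $k\le n$, and that $W_{n+1}\ge0$. Like every solution of the Chebyshev recursion, $W$ satisfies
\begin{align}
  W_{2k+1}&=U_kW_{k+1}-U_{k-1}W_k,\notag\\
  \textstyle\sum_{k=a}^bW_{2k+1}&=U_{b-a}W_{a+b+1}.
  \label{eqn:sum}
\end{align}
The first identity and \eqref{eqn:W} give
\begin{align}
  W_k^2-U_k^2/\gamma^2=\alpha W_{2k+1}.
  \label{eqn:square}
\end{align}

Clearly $g_n\ge\alpha^n$. For $\alpha<1$, $g_n$ tends to the norm $1/(1-\alpha)$ of the infinite Toeplitz matrix. For $\alpha=1$, put $2\sin(\theta/2)=1/\gamma$. Then $\chi=\cos\theta$ and
\begin{align}
  p_n=\frac{\gamma\sin((n+1)\theta)}{\cos((n+\frac12)\theta)},\quad
  g_n=\frac1{2\sin\frac{\pi}{4n+6}}>\frac{2n}{\pi}.
  \label{eqn:trig}
\end{align}
In particular, $g_n/n\to2/\pi$, and $p_n/n\to\lambda\tan(1/\lambda)$ when $\gamma=\lambda n$ with $\lambda>2/\pi$.

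\section{Lower Bound on the Optimal Cost}

The opponent will define $A$ one direction at a time, as in the resisting oracles of \cite{nemirovsky,chenhazan}. The usual construction spends one dimension on the state and one on the input at each step, so it lasts for about $n/2$ steps. To continue for $n$ steps, we follow a determinant instead of a coordinate. This distorts the cost by factors $h_t$, and we build the basis from both ends in order to control them.

\begin{lem}\label{lem:adv}
\emph{Let $\zeta_0=|x_0|>0$ and $\zeta_t=\alpha\zeta_{t-1}+\omega_t$ with $\omega_t\ge0$. For every policy, there are a matrix $A$ with $AA^\top=\alpha^2I$, a disturbance $w$ and numbers $h_0,\ldots,h_n$ such that
\begin{align*}
  |x_t|^2\ge h_t\zeta_t^2,\qquad|w_{t-1}|^2=h_t\omega_t^2,\qquad1\le t\le n.
\end{align*}
Moreover, $h_0=h_n=1$, and $h_s\ge h_t$ whenever $t\le s\le n-t$.}
\end{lem}

\begin{pf}
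Let $e_0,e_1,\ldots$ be the Gram--Schmidt vectors of $x_0,x_1,\ldots$, whose independence is verified below. We construct an orthonormal basis $f_0,\ldots,f_{n-1}$ with $f_0=e_0$, put $f_n:=f_0$, and set $Ae_t=\pm\alpha f_{t+1}$ at step $t=0,\ldots,n-1$. With $a_t:=\langle e_t,x_t\rangle$, this gives
\begin{align}
  x_{t+1}=\pm\alpha a_tf_{t+1}+\xi_t+w_t,
  \label{eqn:step}
\end{align}
where $\xi_t:=A(x_t-a_te_t)+u_t$ is known before step $t$.

At step $t$, first choose $f_{n-1-t}$, unless it is already fixed, so that $\xi_t$ lies in the span of the basis vectors chosen so far. Then choose $f_{t+1}$, unless it is already fixed. We will take $w_t$ in the span of $f_0,\ldots,f_{t+1}$. Hence
\begin{align}
  x_0,\ldots,x_t\in\operatorname{span}\{f_j: j\le t\text{ or }j\ge n-t\}.
  \label{eqn:span}
\end{align}

For $t<n$, let $E_t:=[e_0\cdots e_{t-1}]$ and $F_t:=[f_0\cdots f_t]$. Define $\nu_t$ in the range of $F_t$ by
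\begin{align*}
  \langle\nu_t,x\rangle=\det\big(F_t^\top[E_t\;\;x]\big)\quad\text{for all }x,
\end{align*}
and put $\nu_n:=f_0$. For $t<n$ we have $\langle\nu_t,x_t\rangle=a_t\langle\nu_t,e_t\rangle$ and
\begin{align*}
  |\langle\nu_{t+1},f_{t+1}\rangle|\ge|\langle\nu_t,e_t\rangle|.
\end{align*}
Indeed, for $t<n-1$ equality follows by expansion along the last column. For $t=n-1$ the left side is $1$.

Suppose that $|\langle\nu_t,x_t\rangle|\ge\zeta_t$, as is true for $t=0$. Then $a_t\ne0$ and $\nu_{t+1}\ne0$. Put $w_t=\pm\omega_{t+1}\nu_{t+1}/|\nu_{t+1}|^2$. Choose this sign and the sign in \eqref{eqn:step} so that the three terms of \eqref{eqn:step} do not cancel in the inner product with $\nu_{t+1}$. Then
\begin{align*}
  |\langle\nu_{t+1},x_{t+1}\rangle|\ge\alpha\zeta_t+\omega_{t+1}=\zeta_{t+1}.
\end{align*}
This proves the first claim with $h_t:=|\nu_t|^{-2}$.

Finally, let $d(t,s):=\det(E_t^\top F_sF_s^\top E_t)$. The Cauchy--Binet formula gives $|\nu_t|^2=d(t,t)\le1$. For fixed $s$, the numbers $d(t,s)$ are leading principal minors of a matrix between $0$ and $I$, so they do not increase with $t$. Let $1\le t\le s\le n-t$. By \eqref{eqn:span}, the columns of $E_t$ are orthogonal to $f_t,\ldots,f_{n-t}$. Therefore $d(s,s)\le d(t,s)=d(t,t)$, which means that $h_s\ge h_t$.
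\end{pf}

\begin{thm}[Lower bound]\label{thm:lower}
\emph{Even if $AA^\top=\alpha^2I$ and $B=I$, we have $J^*(x_0)\ge p_n|x_0|^2$ for $\gamma\ge g_n$ and $J^*(x_0)=\infty$ for $\gamma<g_n$.}
\end{thm}

\begin{pf}
Let $\gamma\ge g_n$. The case $x_0=0$ is trivial, so by scaling assume that $|x_0|=W_n$. By \eqref{eqn:W}, Lemma~\ref{lem:adv} applies with $\zeta_t=W_{n-t}$ and $\omega_t=U_{n-t}/\gamma^2$. By \eqref{eqn:square}, the cost for $N=n$ is at least
\begin{align*}
  W_n^2+\sum_{s=1}^nh_sd_s,\qquad d_s:=\alpha W_{2(n-s)+1}.
\end{align*}
Some $d_s$ may be negative. However, for $s>n/2$ we have $d_s\ge0$ and $h_s\ge h_{n-s}$. Hence
\begin{align*}
  \sum_{s=1}^nh_sd_s&\ge\sum_{s=1}^nh_{\min\{s,n-s\}}d_s\\
  &=\sum_{s=1}^nd_s+\sum_{1\le t\le n/2}(h_t-h_{t-1})\sum_{s=t}^{n-t}d_s.
\end{align*}
Here $h_t\ge h_{t-1}$, and by \eqref{eqn:sum} the inner sum is $\alpha U_{n-2t}W_{n+1}\ge0$. Using \eqref{eqn:sum} again, the cost is at least
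\begin{align*}
  W_n^2+\alpha U_{n-1}W_n=U_nW_n=p_n|x_0|^2.
\end{align*}

Now let $\gamma<g_n$. The choice $w_0=x_1-Ax_0-u_0$ produces any desired $x_1$, whatever $A$ turns out to be. Apply the bound just proved from time $1$, with $g_n$ in place of $\gamma$. The total cost is at least $g_n^2|x_1|^2-\gamma^2(|x_1|+\alpha|x_0|+|u_0|)^2$, which is unbounded in $x_1$.
\end{pf}

\section{Compressing Past Data}

Our policies work in cycles. When a cycle ends, the data are discarded and time is reset to zero. Suppose that, for some $P$,
\begin{align}
  \sum_{s<T}|x_s|^2+P|x_T|^2&\le P|x_0|^2+\gamma^2\sum_{s<T}|w_s|^2
  \label{eqn:cycle}\\
  \sum_{s\le t}|x_s|^2&\le P|x_0|^2+\gamma^2\sum_{s<t}|w_s|^2
  \label{eqn:within}
\end{align}
hold at the end $T\ge1$ of a cycle and at all $t<T$ respectively, where $T=\infty$ is allowed. Summing over cycles gives $J^*(x_0)\le P|x_0|^2$. If cycles always end, \eqref{eqn:within} follows from \eqref{eqn:cycle} by setting later disturbances to zero.

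Let $X_t:=[x_0\cdots x_{t-1}]$ and $y_s:=x_{s+1}-u_s$. Define
\begin{align*}
  r_t:=\min_{\|K\|\le\alpha}\sum_{s<t}|y_s-Kx_s|^2,\qquad\delta_t:=r_{t+1}-r_t\ge0,
\end{align*}
and let $K_t$ be a minimizer. This is a convex problem, which involves the data only through their second moments, as in \cite{rantzer21,rantzer25}. The controller also computes its \emph{reserve}
\begin{align*}
  m_t:=p_n|x_0|^2+\gamma^2r_t-\sum_{s<t}|x_s|^2.
\end{align*}
Since $r_t\le\sum_{s<t}|w_s|^2$, the inequalities \eqref{eqn:cycle} and \eqref{eqn:within} with $P=p_n$ follow from
\begin{align}
  m_T\ge p_n|x_T|^2,\qquad m_t\ge|x_t|^2\quad(t<T).
  \label{eqn:goal}
\end{align}

\begin{lem}\label{lem:ls}
\emph{For every $c\in\realR^t$,}
\begin{align*}
  |y_t-K_tX_tc|\le\alpha|x_t-X_tc|+\sqrt{\delta_t(1+|c|^2)}.
\end{align*}
\end{lem}

\begin{pf}
Let $K=K_{t+1}$. Optimality of $K_t$ over a convex set gives
$\delta_t\ge\|(K-K_t)X_t\|_F^2+|y_t-Kx_t|^2$. Write the vector on the left side of the claim as
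\begin{align*}
  K(x_t-X_tc)+(K-K_t)X_tc+(y_t-Kx_t)
\end{align*}
and apply the Cauchy--Schwarz inequality to the last two terms.
\end{pf}

If $|u_t|\le\alpha|x_t|$, the choice $c=0$ shows that
\begin{align}
  |x_{t+1}|>4\alpha|x_t|\quad\Longrightarrow\quad\delta_t>|x_{t+1}|^2/4.
  \label{eqn:jump}
\end{align}

\begin{lem}\label{lem:cond}
\emph{Let $X$ have full column rank and $|x|^2\|X^+\|^2\le\kappa$. Let $z\ne0$ be the component of $x$ orthogonal to the range of $X$, and put $v:=1-|z|^2/|x|^2$. Then $|z|^2\|[X\;x]^+\|^2$ is at most $\kappa+1$. If $\kappa\ge2$, it is also at most $\kappa+2v$.}
\end{lem}

\begin{pf}
Scale so that $|x|=1$, and let $M$ be either of the two bounds. For a vector $a$ and a scalar $b$, put $m=|Xa|$. Then $|a|^2\le\kappa m^2$ and $|Xa+bx|^2\ge m^2+b^2-2\sqrt v\,m|b|$. So it suffices that
\begin{align*}
  M\big(m^2+b^2-2\sqrt v\,m|b|\big)-(1-v)(\kappa m^2+b^2)\ge0.
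\end{align*}
This quadratic form has nonnegative diagonal and determinant $(1-v)[(M-\kappa)(M-1)-\kappa v]$, which is nonnegative in both cases.
\end{pf}

\section{Upper Bound on the Optimal Cost}
\label{sec:upper}

Let $\gamma>g_n$. Choose thresholds $L_1,\ldots,L_{n+1}$ with $L_t\ge p_{n-t}$ for $t\le n$. Every cycle starts as follows.

\smallskip
\noindent\textbf{Learning phase:}
\emph{Apply
\begin{align}
  u_t=-K_tX_tX_t^+x_t
  \label{eqn:law}
\end{align}
until the first time $\tau\ge1$ at which $m_\tau\ge L_\tau|x_\tau|^2$.}
\smallskip

The law \eqref{eqn:law} uses certainty equivalence on the subspace visited so far and does nothing on its orthogonal complement. Similar cancellation laws appear in \cite{hodoyle,talebi}. Define
\begin{align*}
  z_t:=x_t-X_tX_t^+x_t,\qquad\kappa_t:=|x_t|^2\|X_t^+\|^2
\end{align*}
and $v_t:=1-|z_t|^2/|x_t|^2$, with $v_t:=0$ if $x_t=0$. A time $t<\tau$ is called \emph{regular} if $X_t$ has rank $t$ and $m_t\ge p_{n-t}|x_t|^2$. Time $0$ is regular, and no time after $n$ can be. The three lemmas of this section concern only the observed sequence, and hold no matter what system generated it.

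\begin{lem}\label{lem:step}
\emph{Let $t$ be regular and $L_{t+1}(1+\kappa_t)\le\epsilon^2\gamma^2$, where $0<\epsilon<1$. Then either $\tau=t+1$, or $t+1$ is regular and}
\begin{align*}
  (1-\epsilon_t)|x_{t+1}|\le\alpha|z_t|,\quad
  \epsilon_t:=\frac{\sqrt{\delta_t(1+\kappa_tv_t)}}{|x_{t+1}|}\le\epsilon.
\end{align*}
\end{lem}

\begin{pf}
Lemma~\ref{lem:ls} with $c=X_t^+x_t$ gives
\begin{align}
  |x_{t+1}|\le\alpha|z_t|+\sqrt{\delta_t(1+\kappa_tv_t)}.
  \label{eqn:next}
\end{align}
If $\tau>t+1$, then $\gamma^2\delta_t\le m_{t+1}<L_{t+1}|x_{t+1}|^2$. So $x_{t+1}\ne0$ and $\epsilon_t\le\epsilon$. Now \eqref{eqn:next} gives the stated inequality. In particular $z_t\ne0$, so $X_{t+1}$ has rank $t+1\le n$.

Let $p=p_{n-t-1}$ and $q^{-1}=p^{-1}-\gamma^{-2}$. Regularity of $t$ gives $m_{t+1}\ge\alpha^2q|x_t|^2+\gamma^2\delta_t$. From $p(1+\kappa_t)\le\gamma^2$ we get $\kappa_t/\gamma^2\le1/q$. By \eqref{eqn:next} and the Cauchy--Schwarz inequality,
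\begin{align*}
  |x_{t+1}|^2\le m_{t+1}\Big(\frac{1-v_t}{q}+\frac{1+\kappa_tv_t}{\gamma^2}\Big)\le\frac{m_{t+1}}{p}.
\end{align*}
Hence $t+1$ is regular.
\end{pf}

Given $\rho>\alpha$, put $\epsilon=1-\alpha/\rho$ and $S_k:=\sum_{j=0}^k\rho^{2j}$. If $S_n\le\epsilon\gamma^2$, then \eqref{eqn:p} gives by induction
\begin{align}
  p_k\le S_k<\gamma^2\quad(k\le n),\qquad\text{so }\gamma>g_n.
  \label{eqn:pS}
\end{align}

\begin{lem}\label{lem:geo}
\emph{With these $\epsilon$ and $S_k$, suppose that $L_{t+1}S_t\le\epsilon^2\gamma^2$ for $0\le t\le n$. Then $\tau\le n+1$, every $t<\tau$ is regular, and}
\begin{align*}
  |x_t|^2\le S_k\,\sigma_k(X_t)^2,\qquad1\le k\le t<\tau.
\end{align*}
\end{lem}

\begin{pf}
Let $X_{t,k}$ consist of the last $k$ columns of $X_t$. We prove by induction that $t$ is regular and that
\begin{align*}
  1+|x_t|^2\|X_{t,k}^+\|^2\le S_k,\qquad0\le k\le t.
\end{align*}
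The case $k=t$ makes Lemma~\ref{lem:step} applicable. So either $\tau=t+1$, or $t+1$ is regular and $|x_{t+1}|\le\rho|z_t|$. The distance from $x_t$ to the range of $X_{t,k}$ is at least $|z_t|$. Hence Lemma~\ref{lem:cond} gives $|x_{t+1}|^2\|X_{t+1,k+1}^+\|^2\le\rho^2S_k=S_{k+1}-1$. To finish, note that $\sigma_k(X_t)\ge\sigma_k(X_{t,k})$.
\end{pf}

\begin{pf*}{Proof of Theorem~\ref{thm:main}(a).}
The assumption is $S_n\le\epsilon\gamma$, so \eqref{eqn:pS} holds. Take all $L_t=p_n$ and end the cycle at $T=\tau$. Then $L_{t+1}S_t\le S_n^2\le\epsilon^2\gamma^2$, and Lemma~\ref{lem:geo} gives \eqref{eqn:goal}. Theorem~\ref{thm:lower} gives the opposite inequality. For $\alpha<1$, take $\rho=\sqrt\alpha$.
\end{pf*}

For $\alpha=1$, the same policy remains optimal almost down to $g_n$. The reason is that disturbances which spoil the conditioning of $X_t$ also raise the reserve, and soon trigger a restart.

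\begin{lem}\label{lem:lossless}
\emph{Let $\alpha=1$, $C\ge1$, $\gamma>g_n$ and $p_n\le L\le Cn$. Take all $L_t=L$. If $n$ exceeds a bound depending only on $C$, then $\tau\le n+1$, and every $t<\tau$ is regular with $|x_t|\le e^{34C}|x_0|$.}
\end{lem}

\begin{pf}
By \eqref{eqn:trig}, $L/\gamma^2\le4C/n$. If $x_0=0$, then $m_1=\gamma^2|x_1|^2$ and $\tau=1$. Otherwise, suppose that $0,\ldots,k$ are regular, with $(1-\epsilon_t)|x_{t+1}|\le|z_t|$ and $\epsilon_t\le1/2$ for $t<k$. Put
\begin{align*}
  \mathcal E:=\sum_{t<k}\epsilon_t,\qquad V:=\sum_{t<k}v_t,\qquad P_t:=\frac{m_t}{|x_t|^2}.
\end{align*}
Since $p_j\ge j+1$, we have $n+1-t\le P_t\le L$. The relation $m_{t+1}=m_t-|x_t|^2+\gamma^2\delta_t$ gives
\begin{align}
  P_{t+1}\ge(P_t-1)\frac{(1-\epsilon_t)^2}{1-v_t}+\frac{\gamma^2\epsilon_t^2}{1+\kappa_tv_t}.
  \label{eqn:P}
\end{align}
The first term is at least $P_t\frac{n-t}{n+1-t}e^{v_t-4\epsilon_t}$. Multiplying these bounds and using $P_0\ge n+1$, we get
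\begin{align*}
  V\le\log L+4\mathcal E.
\end{align*}
Repeated use of the second bound in Lemma~\ref{lem:cond} gives
\begin{align*}
  \kappa_t\le\bar\kappa:=2e^{4\mathcal E}(1+V),\qquad t\le k.
\end{align*}
The first term in \eqref{eqn:P} is also at least $P_t-1-2L\epsilon_t$. Summation gives $\gamma^2\sum_{t<k}\epsilon_t^2/(1+\kappa_tv_t)\le L(1+2\mathcal E)$, so by the Cauchy--Schwarz inequality
\begin{align*}
  \mathcal E^2\le\frac{4C}{n}(1+2\mathcal E)(n+\bar\kappa V).
\end{align*}

We claim that $\mathcal E\le17C$, which is true for $k=0$. If it was true for $k-1$, then $\mathcal E\le17C+1/2$, so $V$ and $\bar\kappa$ are $O(\log n)$ with constants depending only on $C$. For large $n$ this gives $\mathcal E^2\le8C(1+2\mathcal E)$, and hence $\mathcal E\le17C$. It also gives $L(1+\kappa_k)\le\gamma^2/4$. Thus Lemma~\ref{lem:step} applies at time $k$ with $\epsilon=1/2$, and the induction continues until the phase ends. Finally, $|x_k|\le e^{2\mathcal E}|x_0|$.
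\end{pf}

\begin{pf*}{Proof of Theorem~\ref{thm:main}(b).}
By \eqref{eqn:trig} and monotonicity in $\gamma$, we have $\gamma>g_n$ and $p_n\le Cn$ for large $n$, where $C$ depends only on $\lambda$. Lemma~\ref{lem:lossless} with $L=p_n$ and $T=\tau$ gives \eqref{eqn:goal}.
\end{pf*}

\section{Hedging Between Disturbance Levels}
\label{sec:hedge}

For $\alpha>1$, condition (a) requires $\gamma$ of order $\alpha^{2n}$, because a restart wastes what has been learned. To get down to $\alpha^n$, we keep the data until the state is small. How far the data can be trusted depends on the size of the disturbance, so we average over a ladder of guesses. Doubling such a guess is also used in \cite{cghm}. Weighted averaging and determinant potentials are borrowed from online regression \cite{vovk}.

In this section, $\alpha>1$, $n\ge2$ and
\begin{align*}
  \rho:=\alpha e^{2/n},\qquad\beta:=1/(20\alpha+1).
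\end{align*}
All constants depend only on $\alpha$, and can be absorbed into powers of $n$. For later use, we allow $B=iI$, where the set of admissible signs $i$ is $\{1\}$ or $\{1,-1\}$. For each such sign, $K_t^i$ and $\delta_t^i$ are computed from $y_s^i:=x_{s+1}-iu_s$. With $\Sigma_t:=X_tX_t^\top$, define for $b>0$
\begin{align*}
  D_t(b):=\frac{\det(\Sigma_t+\rho^2bI)}{\det(\Sigma_t+bI)}\in[1,\rho^{2n}].
\end{align*}
Note that $D_{t+1}$ is known at time $t$, and that
\begin{align}
  \frac{D_t(b)}{D_{t+1}(b)}=\frac{1+x_t^\top(\Sigma_t+bI)^{-1}x_t}{1+x_t^\top(\Sigma_t+\rho^2bI)^{-1}x_t}\ge1.
  \label{eqn:D}
\end{align}

Fix a starting time $\tau$ and a number $b_0>0$, and put $b_j:=2^jb_0$ for $j\ge0$. At time $t$, the sign $i$ \emph{survives} at level $j$ if $\delta_s^i\le b_j/n$ for $\tau\le s<t$. Let $a_t(j)$ be the number of such signs, and let $j_t$ be the lowest level with $a_t(j)>0$. Level $j$ is \emph{active} if $j\ge j_t$ and $n\rho^2b_j\le|x_t|^2$.

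\smallskip
\noindent\textbf{Hedging phase:}
\emph{Stop at the first time $T\ge\tau$ with no active level. Before that, take a sign $i$ surviving at level $j_t$. For the active levels, compute
\begin{align*}
  \hat y_j&:=K_t^i\Sigma_t(\Sigma_t+b_jI)^{-1}x_t,\\
  \ell_j&:=e^{-1/n}|x_t|\big(D_t(b_j)/D_{t+1}(b_j)\big)^{1/2},\\
  \mu_j&:=a_t(j)\big(|x_t|^2D_t(b_j)/b_j\big)^{\beta/2}
\end{align*}
and apply $u_t=-i\sum_j\mu_j\ell_j^{-1}\hat y_j\big/\sum_j\mu_j\ell_j^{-1}$.}
\smallskip

\begin{lem}\label{lem:hedge}
\emph{Let $C_0:=32e^9\alpha^6$ and suppose that
\begin{align}
  |x_\tau|^2D_\tau(b)\le C_0n^2\alpha^{2n}b\qquad\text{for all }b\ge b_0.
  \label{eqn:warm}
\end{align}
Put $\Delta_t:=\sum_{s=\tau}^{t-1}\delta_s^i$ for any fixed admissible sign $i$. Then, for a constant $c_1\ge0$,
\begin{align*}
  \textstyle\sum_{s=\tau}^t|x_s|^2&\le n^{c_1}\alpha^{2n}(b_0+\Delta_t)&&(t<T),\\
  |x_T|^2&\le n\rho^2(b_0+2n\Delta_T)&&(T<\infty).
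\end{align*}}
\end{lem}

\begin{pf}
By the definition of $j_t$, we have
\begin{align}
  b_{j_t}\le b_0+2n\Delta_t.
  \label{eqn:floor}
\end{align}
Level $j_T$ is not active at time $T$, so the second bound follows. The first is proved in three steps.

\smallskip
\noindent\textbf{Step 1: One transition.}
Let $t+1<T$. We have $|\hat y_j|,|u_t|\le\alpha|x_t|$. If $|x_{t+1}|>4\alpha|x_t|$, then \eqref{eqn:jump} would apply to every sign and leave no active level. So $|x_{t+1}|\le4\alpha|x_t|$. Let $i$ now be the sign used at time $t$ and put $y:=y_t^i$. Then, for all active $j$,
\begin{align}
  |y-\hat y_j|\le6\alpha|x_t|\le10\alpha\ell_j.
  \label{eqn:crude}
\end{align}
Suppose that $i$ still survives at level $j$ at time $t+1$. Apply Lemma~\ref{lem:ls} with $c=X_t^\top(\Sigma_t+b_jI)^{-1}x_t$, followed by the Cauchy--Schwarz inequality and \eqref{eqn:D}:
\begin{align}
  |y-\hat y_j|^2&\le(\alpha^2b_j+\delta_t^i)\big(1+x_t^\top(\Sigma_t+b_jI)^{-1}x_t\big)\notag\\
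  &\le\Big(1+\frac1n\Big)^2\frac{\alpha^2}{\rho^2}|x_t|^2\frac{D_t(b_j)}{D_{t+1}(b_j)}\le\ell_j^2.
  \label{eqn:fine}
\end{align}
Let $\Phi_t:=\sum_j\mu_j$, $\bar\mu_j:=\mu_j/\Phi_t$ and $H^{-1}:=\sum_j\bar\mu_j/\ell_j$, with sums over active levels. Let $\varphi$ be the sum of $\bar\mu_j$ over the active levels where $i$ is eliminated in this transition. Since $x_{t+1}=H\sum_j\bar\mu_j\ell_j^{-1}(y-\hat y_j)$, the bounds \eqref{eqn:crude} and \eqref{eqn:fine} give
\begin{align}
  |x_{t+1}|\le H(1+10\alpha\varphi).
  \label{eqn:H}
\end{align}

\smallskip
\noindent\textbf{Step 2: A bound on $\Phi_t$.}
If level $j$ stays active, its weight is multiplied by $\vartheta_j(e^{-1/n}|x_{t+1}|/\ell_j)^\beta$, where $\vartheta_j:=a_{t+1}(j)/a_t(j)\le1$. Wherever $i$ is eliminated, $\vartheta_j\le1/2$. H\"older's inequality gives
\begin{align*}
  \textstyle\sum_j\bar\mu_j\vartheta_j\ell_j^{-\beta}\le(1-\varphi/2)^{1-\beta}H^{-\beta}.
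\end{align*}
The choice of $\beta$ makes $(1+10\alpha\varphi)^\beta(1-\varphi/2)^{1-\beta}\le1$. By \eqref{eqn:H}, these levels therefore contribute at most $e^{-\beta/n}\Phi_t$ to $\Phi_{t+1}$.

A newly active level has $|x_t|^2<n\rho^2b_j\le16\alpha^2|x_t|^2$. There are $O(1)$ of those, each of weight $O((n\alpha^n)^\beta)$. By \eqref{eqn:warm}, at time $\tau$ there are $O(n)$ active levels, with the same bound on their weights. Hence $\Phi_t=O(n(n\alpha^n)^\beta)$ for all $t<T$. Level $j_t$ is active, so
\begin{align}
  b_{j_t}\le|x_t|^2\le Qb_{j_t},\qquad Q=O(n^{2+2/\beta}\alpha^{2n}).
  \label{eqn:Q}
\end{align}

\smallskip
\noindent\textbf{Step 3: Time spent at one level.}
The times $t<T$ with $j_t=j$ form an interval. By \eqref{eqn:Q}, all levels active during this interval belong to $\mathcal K:=\{k:b_j\le b_k\le Qb_j\}$, which has $O(n)$ elements. A transition with $\varphi>0$ eliminates a sign at level $j$, so there are at most two of them. In all other transitions within the interval, $|x_{t+1}|\le H\le\max_k\ell_k$, with maximum over active levels. By \eqref{eqn:D}, the product
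\begin{align*}
  |x_t|^2\textstyle\prod_{k\in\mathcal K}D_t(b_k)
\end{align*}
is then multiplied by at most $e^{-2/n}$. This product stays between $b_j$ and $e^{O(n^2)}b_j$, so the interval has length $O(n^3)$. Summing \eqref{eqn:Q} over the intervals gives $\sum_{s=\tau}^t|x_s|^2=O(n^3Qb_{j_t})$, and \eqref{eqn:floor} completes the proof.
\end{pf}

\begin{pf*}{Proof of Theorem~\ref{thm:main}(c).}
Let $\Lambda:=n^{c_2}$, where $c_2\ge2$ is chosen below, and assume that $\gamma^2\ge n^2(n+1)\Lambda\rho^{2n}$. Since $\rho^n=e^2\alpha^n$, this follows from $\gamma\ge n^c\alpha^n$ for a suitable $c$. Run the learning phase with
\begin{align*}
  L_t:=\Lambda\rho^{2(n-t)}.
\end{align*}
We have $\epsilon=1-e^{-2/n}\ge1/n$ and $S_k\le(k+1)\rho^{2k}$. Hence \eqref{eqn:pS} holds, $L_t\ge p_{n-t}$, and Lemma~\ref{lem:geo} applies.

If $m_\tau\ge p_n|x_\tau|^2$, end the cycle. Otherwise $x_\tau\ne0$. Also $|x_\tau|\le4\alpha|x_{\tau-1}|$, by \eqref{eqn:jump} and $m_\tau\ge\gamma^2\delta_{\tau-1}$, because $\gamma^2\ge4p_n$. In this case, finish the cycle with a hedging phase for the single sign $i=1$, using $b_0:=\rho^{-2\tau}|x_\tau|^2$.

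To verify \eqref{eqn:warm}, let $b\ge b_0$ and let $k$ be the number of singular values of $X_\tau$ with $\sigma^2\ge n\rho^2b$. Each of them contributes a factor of at most $1+1/n$ to $D_\tau(b)$, so
\begin{align*}
  D_\tau(b)\le e\rho^{2(n-k)}.
\end{align*}
If $k+1\ge\tau$, then $|x_\tau|^2\le\rho^{2k+2}b$. If $k+1<\tau$, Lemma~\ref{lem:geo} at time $\tau-1$ gives
\begin{align*}
  |x_\tau|^2\le16\alpha^2S_{k+1}\sigma_{k+1}(X_\tau)^2\le32\alpha^2n^2\rho^{2k+4}b.
\end{align*}
In both cases \eqref{eqn:warm} follows, whatever the value of $\Lambda$.

The learning phase ended with $m_\tau\ge\Lambda\rho^{2n}b_0$, and $\gamma^2\ge\Lambda\rho^{2n}$. So for $\tau\le t\le T$,
\begin{align*}
  m_t\ge\Lambda\rho^{2n}(b_0+\Delta_t)-\textstyle\sum_{s=\tau}^{t-1}|x_s|^2.
\end{align*}
By Lemma~\ref{lem:hedge} and $p_n\le(n+1)\rho^{2n}$, this implies \eqref{eqn:goal} when $c_2$ is large enough.
\end{pf*}

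\section{Unknown Input Sign}

\begin{pf*}{Proof of Theorem~\ref{thm:gain}.}
All lower bounds follow from Theorem~\ref{thm:lower} and Section~\ref{sec:scalar}. For $\alpha<1$, the policy $u=0$ has finite cost for all $\gamma>1/(1-\alpha)$. For $B=I$, the other upper bounds are contained in Theorem~\ref{thm:main}. Two cases of the signed problem remain.

\smallskip
\noindent\textbf{Case 1: $\alpha>1$.}
Let each cycle be a hedging phase with both signs admissible, $\tau=0$ and $b_0=|x_0|^2/(2n\rho^2)$. Then \eqref{eqn:warm} holds and $T\ge1$. For the true sign, $\Delta_t\le\sum_{s<t}|w_s|^2$. Lemma~\ref{lem:hedge} gives \eqref{eqn:cycle} and \eqref{eqn:within} with $P=n^{c_1}\alpha^{2n}$ and $\gamma^2=(1+2n^2\rho^2)P$. If $x_0=0$, use instead a cycle of one step with $u_0=0$.

\smallskip
\noindent\textbf{Case 2: $\alpha=1$.}
Let $\gamma=\lambda n$ with $\lambda>2/\pi$. Fix $\varepsilon>0$, and put $L:=(1+\varepsilon)p_n=O(n)$ and $\eta:=n^{-1/3}$. Start each cycle with the probe $u_0=0$, $u_1=\eta x_1$. For $B=iI$, orthogonality of $A$ gives
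\begin{align*}
  \langle x_2,x_1\rangle-\langle x_1,x_0\rangle=i\eta|x_1|^2+\langle Ax_1,w_0\rangle+\langle x_1,w_1\rangle.
\end{align*}
Take the sign of the left side as an estimate of $i$, with ties broken arbitrarily. Finish the cycle with a learning phase from $x_2$, with all thresholds equal to $L$ and inputs multiplied by the estimated sign. We verify \eqref{eqn:cycle} with $P=L$ for large $n$.

If the estimate is right, Lemma~\ref{lem:lossless} reduces this to
\begin{align*}
  |x_0|^2+|x_1|^2+p_n|x_2|^2\le L|x_0|^2+\gamma^2(|w_0|^2+|w_1|^2).
\end{align*}
Each of the three states has norm at most $(1+\eta)(|x_0|+|w_0|+|w_1|)$. So the left side is at most $(p_n+2)(1+\eta)^2(L^{-1}+2\gamma^{-2})$ times the right side, and this factor tends to $1/(1+\varepsilon)$.

If the estimate is wrong, then $\eta|x_1|\le|w_0|+|w_1|$. Hence $|x_1|,|x_2|\le3(|w_0|+|w_1|)/\eta$. Lemma~\ref{lem:lossless} still applies. It shows that the phase has at most $n+1$ steps and that its states are $O(|x_2|)$, except for the last one, which is $O(|x_2|+|w_{T-1}|)$. The left side of \eqref{eqn:cycle} is therefore at most $|x_0|^2+O(n^{5/3})\sum_{s<T}|w_s|^2$. This is enough, since $\gamma^2=\lambda^2n^2$.

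Thus $p_n|x_0|^2\le J^*(x_0)\le(1+\varepsilon)p_n|x_0|^2$ for large $n$, and \eqref{eqn:trig} gives both limits.
\end{pf*}

\section{Input Penalty}

\begin{pf*}{Proof of Theorem~\ref{thm:input}.}
Here $(n,\alpha,R)$ are fixed, $\gamma$ is large, and implied constants are independent of $\gamma$. The numbers $p_k$ converge as $\gamma\to\infty$. Define
\begin{align*}
  \psi_t:=1-p_{n-1-t}/\gamma^2\ \ (t<n),\quad\psi_t:=\psi:=1-p_0/\gamma^2\ \ (t\ge n)
\end{align*}
and put $q:=p_0/\psi$, $\phi:=q/(q+R)$.

For the lower bound, apply Lemma~\ref{lem:adv} with the optimal scalar trajectory $\zeta_{t+1}=\alpha\zeta_t/\psi_t$, $\omega_t=p_{n-t}\zeta_t/\gamma^2$. For large $\gamma$, all terms $\zeta_t^2-\gamma^2\omega_t^2$ are nonnegative, so the factors $h_t\ge1$ can only increase the cost. From time $n$ on, the opponent plays the standard game \cite{basar} for the matrix $A$ just constructed, which has value $p_0|x_n|^2$. Since $h_n=1$, the total is at least $p_n|x_0|^2$.

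For the upper bound, let $u_t=0$ for $t<n$, and put $\xi_t:=\psi_tx_{t+1}-Ax_t-u_t$. Completing squares shows that the cost up to time $N$ is at most
\begin{align}
  p_n|x_0|^2+(q+R)\!\!\sum_{n\le t<N}\!\!|u_t+\phi Ax_t|^2-\gamma^2\sum_{t<N}|\xi_t|^2.
  \label{eqn:complete}
\end{align}
It suffices to make the first sum $O(\sum_{t<N}|\xi_t|^2)$ for $N>n$.

At time $n$, let $K$ minimize $\sum_{t<n}|\psi_tx_{t+1}-Kx_t|^2$ over $\|K\|\le\alpha$. Define a nominal trajectory by $\bar x_0=x_0$ and
\begin{align*}
  \psi_t\bar x_{t+1}=K\bar x_t+\bar u_t,\qquad
  \bar u_t=\begin{cases}0&t<n\\-\phi K\bar x_t&t\ge n.\end{cases}
\end{align*}
Let $\varepsilon^2:=\sum_{t<n}|\xi_t|^2$. For $t<n$, we have $|\psi_tx_{t+1}-Kx_t|\le\varepsilon$ and $|(A-K)x_t|\le2\varepsilon$. Hence $x_t-\bar x_t=O(\varepsilon)$ for $t\le n$, and $(A-K)K^tx_0=O(\varepsilon)$ for $t<n$. The remainder of $z^t$ modulo the characteristic polynomial of $K$ has coefficients $O((1+t)^n\alpha^t)$, as Newton's interpolation formula shows. By the Cayley--Hamilton theorem,
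\begin{align*}
  |(A-K)\bar x_t|=O\big((1+t)^n(\alpha(1-\phi)/\psi)^t\varepsilon\big).
\end{align*}
In the limit $\gamma\to\infty$, we have $p_0=1+\alpha^2(R\phi^2+p_0(1-\phi)^2)$. So $\alpha(1-\phi)/\psi$ is bounded away from $1$ from below for large $\gamma$, and $\sum_t|(A-K)\bar x_t|^2=O(\varepsilon^2)$.

For $t\ge n$, the deviations $\tilde x=x-\bar x$ and $\tilde u=u-\bar u$ obey
\begin{align*}
  \psi\tilde x_{t+1}=A\tilde x_t+\tilde u_t+\xi_t+(A-K)\bar x_t.
\end{align*}
Generate $\tilde u/\psi$ by the policy of Theorem~\ref{thm:main}(a), for the norm bound $2\alpha$ and one fixed admissible attenuation level. Then $|\tilde u_t|\le2\alpha|\tilde x_t|$ and $\sum_{n\le t<N}|\tilde x_t|^2=O(\sum_{t<N}|\xi_t|^2)$. Since
\begin{align*}
  u_t+\phi Ax_t=\tilde u_t+\phi A\tilde x_t+\phi(A-K)\bar x_t,
\end{align*}
the first sum in \eqref{eqn:complete} has the required bound.
\end{pf*}

\section{Example}

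Consider the synchronization task in \cite{rantzer25}, where the error obeys the state equation with an unknown orthogonal matrix. By \eqref{eqn:trig}, no deterministic policy has a gain below $7.32$ for $n=10$, or below $64.6$ for $n=100$. The scalar formula gives $1+\sqrt2$. When $B=I$ and $\gamma$ is large, the optimal cost tends to $(n+1)|x_0|^2$, so the worst-case error keeps its size for $n$ steps. This agrees with the synchronization time seen in the simulations there.

\section{Conclusions}

The minimax adaptive control game with an unknown norm-bounded state matrix has been solved exactly in every dimension, for the attenuation levels in Theorem~\ref{thm:main}. The uncertainty costs as much as $n$ steps without control, and no probing input is needed when $B$ is known.

Three questions remain. We have not determined the value when $\gamma$ lies between $g_n$ and the bounds in (a)--(c). For the signed problem, the results are asymptotic rather than exact. Finally, the exact formula is proved for deterministic policies only. The Appendix shows that randomization cannot change the exponential growth of the gain, but it might lower the value.

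\section{Appendix: Randomized Policies}

Suppose, as in \cite{rantzer25}, that the policy may be random, that $A$ is chosen without knowing the outcome, and that the cost is averaged.

\begin{prp}\label{prp:random}
\emph{Let $w=0$ and $B=I$. For every randomized policy, some $A$ with $AA^\top=\alpha^2I$ gives $\averageE|x_n|^2\ge\alpha^{2n}|x_0|^2/n$.}
\end{prp}

\begin{pf}
Draw $A/\alpha$ from Haar measure and fix the random choices of the policy. Define $e_t,a_t,\xi_t$ as in Lemma~\ref{lem:adv}, completing the Gram--Schmidt process by a fixed rule if it degenerates. The vectors $f_{t+1}:=Ae_t/\alpha$ form a Haar distributed basis, and $x_t,e_t,\xi_t$ are functions of $f_1,\ldots,f_t$. For $t<n$, put
\begin{align*}
  \zeta_t:=\det[e_0\cdots e_{t-1}\;\;x_t\;\;f_{t+1}\cdots f_{n-1}].
\end{align*}
Then $\averageE\zeta_0^2=|x_0|^2/n$. For $t<n-1$,
\begin{align*}
  \zeta_{t+1}=\alpha\zeta_t+\det[e_0\cdots e_t\;\;\xi_t\;\;f_{t+2}\cdots f_{n-1}].
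\end{align*}
Changing the sign of $f_{t+1}$ reverses the first term and preserves the second. Hence $\averageE\zeta_{t+1}^2\ge\alpha^2\averageE\zeta_t^2$. The same symmetry in $f_n$ gives $\averageE|x_n|^2\ge\alpha^2\averageE a_{n-1}^2\ge\alpha^2\averageE\zeta_{n-1}^2$.
\end{pf}

The value stated in \cite[Theorem~1]{rantzer25} is at most $(2\alpha^2+3/2)|x_0|^2$. This contradicts Proposition~\ref{prp:random} already for $n=2$, $\alpha=3$. Moreover, finite gain forces $u_0=0$ when $x_0=0$, so a single initial disturbance shows that every randomized policy has gain at least $\alpha^n/\sqrt n$. Together with Theorem~\ref{thm:gain}, this gives the optimal gain $\alpha^{n+O(\log n)}$ for fixed $\alpha>1$ in the randomized signed problem as well.

\end{document}
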